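# Active Index Sets of Perturbed Systems under the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

We ask which families of active index sets can appear near a point when a constraint system satisfying the constant rank constraint qualification (CRCQ) there is slightly perturbed. We first show that, whenever the perturbed system is locally feasible, its active index sets form a polyhedral subdivision of the unperturbed normal cone. For linear constraints with a varying right-hand side, the subdivisions obtained are the regular ones. We prove that for nonlinear constraints they are always *recursively* regular. If the gradients at the reference point are in general position, then conversely every recursively regular subdivision occurs for some system with those gradients. Without general position this converse can fail. Finally, in at most three variables the active index sets always have the combinatorial structure of a polyhedron. In four or more variables they need not, even for right-hand-side perturbations of smooth, locally convex constraints satisfying the Mangasarian-Fromovitz condition.

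Key words: constant rank constraint qualification; active index set; normal cone; sensitivity; regular subdivision; polyhedron

MSC2020 Subject Classification: Primary: 90C31; Secondary: 49J53, 52B11, 52B40

---

## 1. Introduction

The constant rank constraint qualification (CRCQ) of Janin [8] is a standard hypothesis in sensitivity analysis; see [3]. It covers two cases in which the effect of a perturbation on the feasible set is well understood. If the active gradients are linearly independent, then the feasible set remains locally diffeomorphic to a fixed cone [15]. If the constraints are linear and their right-hand side varies, then a degenerate vertex may split, and the normal cones of the new polyhedron subdivide the old normal cone. This observation goes back to Walkup and Wets [17], and the subdivisions that arise are now called *regular* [2, 4]. Variational inequalities over such polyhedra are analyzed in [13].

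For nonlinear constraints, Lu [11, Theorem 2.1] proved that under the CRCQ the active index sets near a point of a *fixed* feasible set correspond one-to-one to the nonempty faces of its normal cone. The refined coherent orientation condition in [11, Section 4], however, is built from the active index sets of the *perturbed* sets, and their structure is not described there. Stability results under the Mangasarian-Fromovitz constraint qualification (MFCQ), such as [6], give the homeomorphism type of a perturbed set but not its faces. We therefore ask how a degenerate point can split under the CRCQ, and whether curved constraints can split it in ways that linear ones cannot.

We consider the sets
$$S(u)=\{x\in\bar X\mid g_i(x,u)\le 0,\ i\in I\},\qquad I=\{1,\dots,m\},\tag{1}$$
where each $g_i$ is $C^1$ on an open set $\bar X\times\bar U$, with $\bar X\subset\mathbb R^n$ and $u$ finite-dimensional. We write $I(x,u)=\{i\in I\mid g_i(x,u)=0\}$. We place the reference point at $(0,0)$ and discard the constraints inactive there, so that $g(0,0)=0$.

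**DEFINITION 1.1** *The CRCQ holds if, for each $K\subset I$, the rank of $\{\nabla_xg_i(x,u),\ i\in K\}$ is constant on a neighborhood of $(0,0)$.*

Replacing an equation by two inequalities preserves this condition, so (1) includes equality constraints. Let $a_i=\nabla_xg_i(0,0)$, let $L$ be the span of these vectors, and assume $r:=\dim L\ge1$. For $K\subset I$ we write $\operatorname{rank}K$ and $\operatorname{pos}K$ for the rank and positive hull of $\{a_i,\ i\in K\}$, with $\operatorname{pos}\emptyset=\{0\}$. By [8], under the CRCQ the normal cone at any $x\in S(u)$ with $(x,u)$ near $(0,0)$ is
$$N_{S(u)}(x)=\operatorname{pos}\{\nabla_xg_i(x,u),\ i\in I(x,u)\}.\tag{2}$$
In particular $N:=N_{S(0)}(0)=\operatorname{pos}I$. The MFCQ means that some $v$ satisfies $\langle a_i,v\rangle>0$ for all $i$. The $a_i$ are in *general position* if any $r$ of them are linearly independent.

Section 2 extends Lu's correspondence to varying $u$. Theorem 2.1 says that, for small $u$ with $S(u)$ locally nonempty, the active index sets near the origin form a subdivision $\Delta(u)$ of $N$.

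Section 3 contains the main result. Theorem 3.1 shows that for such $u$ the subdivision $\Delta(u)$ is recursively regular. This means that it is obtained by taking a regular subdivision, subdividing some of its cells regularly, and so on. Jaume and Rote [9] introduced this class in discrete geometry and showed that it lies strictly between the regular subdivisions and all subdivisions. Corollary 3.1 shows that for gradients in general position there is no other restriction. For other gradients we give a sufficient condition and an example of a further obstruction. We do not obtain a full characterization in that case.

Section 4 compares $S(u)$ with polyhedra having arbitrary normals. For $n\le3$ there is no combinatorial difference. For each $n\ge4$ we construct systems satisfying both the CRCQ and the MFCQ with many perturbations that no change of variables can make linear, even if it depends on $u$.

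Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the open unit ball, and $\operatorname{ri}$ denotes relative interior. We write $g_K=(g_i)_{i\in K}$, and $A$ is the matrix with rows $a_i$.

## 2. Active index sets and subdivisions of the normal cone

We describe subdivisions by index sets, as in [2], so that redundant constraints are recorded. A *face* of $K\subset I$ is a set $\{i\in K\mid\langle a_i,v\rangle=0\}$, where $v$ satisfies $\langle a_i,v\rangle\le0$ for all $i\in K$. The cone $\operatorname{pos}K$ is the disjoint union of the sets $\operatorname{ri}\operatorname{pos}F$ over the faces $F$ of $K$. The set $\operatorname{ri}\operatorname{pos}K$ consists of the sums $\sum_{i\in K}\lambda_ia_i$ with all $\lambda_i>0$.

**DEFINITION 2.1** *A subdivision of $C\subset I$ is a family $\Delta$ of subsets of $C$, called cells, such that every face of a cell is a cell and the sets $\operatorname{ri}\operatorname{pos}K$, $K\in\Delta$, are pairwise disjoint with union $\operatorname{pos}C$.*

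If the polyhedron $P_C(w)=\{x\mid\langle a_i,x\rangle\le w_i,\ i\in C\}$ is nonempty, then by linear programming duality its active index sets form a subdivision $\Delta_C(w)$ of $C$. Such a subdivision is called *regular*. We will often use the following elementary fact without comment.

**LEMMA 2.1** *Let $\Delta$ be a subdivision of $C$. If the cones of some cells cover $\operatorname{pos}C$, then every cell is a face of one of them. The maximal cells are the cells whose rank is $\operatorname{rank}C$, and their cones cover $\operatorname{pos}C$.*

PROOF. For any cell $K$, a point of $\operatorname{ri}\operatorname{pos}K$ lies in $\operatorname{ri}\operatorname{pos}F$ for a face $F$ of one of the covering cells. Hence $K=F$. The cones of full rank cover a dense subset of $\operatorname{pos}C$, and so cover all of it. Finally, if $K\subset K'$ are cells of full rank, then $\operatorname{ri}\operatorname{pos}K\subset\operatorname{ri}\operatorname{pos}K'$, so $K=K'$. □

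The next lemma is [12, Corollary 1]; see also [11, Lemma 2.1].

**LEMMA 2.2** *Assume the CRCQ. Suppose that $\{a_i,\ i\in K\}$ is linearly independent, $j\notin K$, and $a_j=\sum_{i\in K}\lambda_ia_i$. Then there are a convex neighborhood $Y$ of $0$ in $\mathbb R^K$, a neighborhood $U_0$ of $0$, and a $C^1$ function $\phi$ on $Y\times U_0$, such that $g_j(x,u)=\phi(g_K(x,u),u)$ near $(0,0)$ and $\operatorname{sgn}\partial\phi/\partial y_i=\operatorname{sgn}\lambda_i$ on $Y\times U_0$.*

By the chain rule, $\partial\phi/\partial y_i(0,0)=\lambda_i$. We next show that the increments of $g(\cdot,u)$ have the same sign patterns as those of its linearization at $(0,0)$.

**LEMMA 2.3** *Assume the CRCQ, and consider the relation*
$$\operatorname{sgn}\big(g_i(x',u)-g_i(x,u)\big)=\operatorname{sgn}\langle a_i,v\rangle\quad\text{for all }i\in I.\tag{3}$$
*There are neighborhoods $X_1$ and $U_1$ of $0$ such that the following hold for each $(x,u)\in X_1\times U_1$.*

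(a) *For each $x'\in X_1$ there is a $v\in\mathbb R^n$ satisfying (3).*

(b) *For each $v\in\mathbb R^n$ there are points $x'$ arbitrarily near $x$ satisfying (3).*

PROOF. Take neighborhoods on which Lemma 2.2 applies to all possible pairs $(K,j)$.

Proof of part (a). Let $d=g(x',u)-g(x,u)$, and suppose that no such $v$ exists. Apply the theorem of the alternative [16, Theorem 22.6] to the range of $A$ and the intervals $(0,\infty)$, $\{0\}$, $(-\infty,0)$ prescribed by the signs of $d$. It gives a relation $\sum\mu_ia_i=0$ of minimal support, with $\mu_id_i\ge0$ for all $i$ and $\mu_jd_j>0$ for some $j$.

Let $K=\operatorname{supp}\mu\setminus\{j\}$. By Lemma 2.2 and the mean value theorem, $d_j=\sum_{i\in K}\theta_id_i$ with $\operatorname{sgn}\theta_i=-\operatorname{sgn}(\mu_i/\mu_j)$. Hence $\mu_jd_j\le0$, a contradiction.

Proof of part (b). We use the arc construction of [11, Theorem 2.1(c)]. There are finitely many sign patterns, so it suffices to find neighborhoods for one $v$. Let $Z=\{i\mid\langle a_i,v\rangle=0\}$, and let $K\subset Z$ index a basis of $\operatorname{span}\{a_i,\ i\in Z\}$.

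The projection $v'$ of $v$ onto the kernel of $\nabla_xg_K(x,u)$ tends to $v$ as $(x,u)\to(0,0)$. So for $(x,u)$ near $(0,0)$ and $i\notin Z$, the number $\langle\nabla_xg_i(x,u),v'\rangle$ has the sign of $\langle a_i,v\rangle$. The implicit function theorem gives a $C^1$ arc leaving $x$ with velocity $v'$ along which $g_K(\cdot,u)$ is constant. By Lemma 2.2, $g_Z(\cdot,u)$ is constant along it too. The points of the arc at small positive times satisfy (3). □

**THEOREM 2.1** *Assume the CRCQ. There are an open ball $X$ about $0$, a neighborhood $U$ of $0$ and a constant $M$ such that, for each $u$ in $U':=\{u\in U\mid S(u)\cap X\ne\emptyset\}$, the family*
$$\Delta(u)=\{I(x,u)\mid x\in S(u)\cap X\}$$
*has the following properties.*

(a) *It is a subdivision of $I$, and the intersection of two cells is a face of both.*

(b) *Each maximal cell equals $I(x,u)$ for some $x\in S(u)\cap X$ with $\|x\|\le M\|g(0,u)\|$.*

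PROOF. We first fix the constants. Choose $\kappa$ such that
$$\sum_{i\in K}|\lambda_i|\le\kappa\Big\|\sum_{i\in K}\lambda_i\nabla_xg_i(x,u)\Big\|\tag{4}$$
for all $\lambda$, all $(x,u)$ near $(0,0)$, and all $K$ whose gradients are linearly independent. By the CRCQ, the collection of such $K$ does not depend on $(x,u)$. There are finitely many cones $\operatorname{pos}K$. Hence there is a $\gamma>0$ such that any union of them that comes within distance $\gamma$ of every unit vector of $N$ equals $N$.

Choose $\epsilon>0$ so that $\theta:=2\sqrt{\kappa\epsilon}\le1/2$ and $2\theta+2\kappa\epsilon\le\gamma$. Choose $\rho>0$ and $U$ so that Lemma 2.3, (2), (4) and the bounds $\|\nabla_xg_i-a_i\|\le\epsilon$ are valid on $3\rho\mathbb B\times U$, and so that $\|g(0,u)\|<\epsilon\rho/2$ on $U$. Let $X=\rho\mathbb B$ and fix $u\in U'$.

By Lemma 2.3(b), every face of a member of $\Delta(u)$ belongs to $\Delta(u)$. Let $K=I(x,u)$ and $K'=I(x',u)$ be two members, and take $v$ from Lemma 2.3(a). Then $\langle a_i,v\rangle$ is negative on $K\setminus K'$, zero on $K\cap K'$, and positive on $K'\setminus K$. So $K\cap K'$ is a face of both. A common point of $\operatorname{ri}\operatorname{pos}K$ and $\operatorname{ri}\operatorname{pos}K'$ must be orthogonal to $v$, which forces $K=K'$.

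Let $t=\|g(0,u)\|/\epsilon<\rho/2$. We show that the cones $\operatorname{pos}I(x,u)$ with $x\in S(u)$ and $\|x\|\le t$ cover $N$. This will prove (a), and (b) with $M=1/\epsilon$. If $t=0$ we can take $x=0$, so suppose $t>0$.

Let $c$ be a unit vector of $N$, let $z=tc$, and let $x$ be a point of $S(u)\cap\operatorname{cl}(2\rho\mathbb B)$ nearest to $z$. Since $S(u)$ meets $X$, we have $\|x\|<\rho+2t<2\rho$. Thus $z-x\in N_{S(u)}(x)$. Write $s=t+\|x\|$. By (2), Carathéodory's theorem and (4),
$$z-x=\sum_{i\in I(x,u)}\lambda_i\nabla_xg_i(x,u),\qquad z=\sum_{i\in I}\mu_ia_i,$$
where $\lambda,\mu\ge0$, $\sum\lambda_i\le\kappa s$ and $\sum\mu_i\le\kappa s$.

The mean value theorem gives $|g_i(x,u)-\langle a_i,x\rangle|\le\epsilon s$. Hence $\langle a_i,x\rangle\le\epsilon s$ for all $i$, and $-\langle\nabla_xg_i(x,u),x\rangle\le2\epsilon s$ for $i\in I(x,u)$. It follows that
$$\|x\|^2=\langle z,x\rangle-\langle z-x,x\rangle\le3\kappa\epsilon s^2\le\theta^2s^2 .$$
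Therefore $\|x\|\le2\theta t\le t$, and
$$\operatorname{dist}\big(c,\operatorname{pos}I(x,u)\big)\le(\|x\|+\kappa\epsilon s)/t\le2\theta+2\kappa\epsilon\le\gamma .$$
The choice of $\gamma$ completes the proof. □

For $u=0$ the cells are the faces of $I$, which is the correspondence of [11, Theorem 2.1]. By part (b) and Lemma 2.3(b), shrinking $X$ changes neither $U'$ nor $\Delta(u)$ for $u$ near $0$. We say that a family $\Delta$ *occurs* for the system (1) if every neighborhood of $0$ contains a $u\in U'$ with $\Delta(u)=\Delta$.

The subdivision also identifies constraints that must be active at solutions of a variational condition. The following is a parametric counterpart of [11, Proposition 3.1].

**COROLLARY 2.1** *Assume the CRCQ, and let $f$ be continuous with $-f(0,0)\in N$. For $u\in U'$ let $K(u)$ be the unique cell of $\Delta(u)$ with $-f(0,0)\in\operatorname{ri}\operatorname{pos}K(u)$. If $(x,u)$ is sufficiently near $(0,0)$, $x\in S(u)$ and $-f(x,u)\in N_{S(u)}(x)$, then $K(u)$ is a face of $I(x,u)$.*

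PROOF. By (2) and (4), the distance from $-f(0,0)$ to $\operatorname{pos}I(x,u)$ tends to zero as such points $(x,u)$ tend to $(0,0)$. This distance takes finitely many values, so it eventually vanishes. Then $-f(0,0)\in\operatorname{ri}\operatorname{pos}F$ for a face $F$ of $I(x,u)$, and $F=K(u)$. □

## 3. The subdivisions that occur

In this section we prove a necessary condition for a subdivision to occur, and then a converse. The following definition is that of Jaume and Rote [9, Section 2.4], adapted to index sets.

**DEFINITION 3.1** *A regular tree is a finite rooted tree with nodes labeled by subsets of $I$ and with root $I$, in which the children of each non-leaf node $C$ are the maximal cells of a regular subdivision $\Delta_C(w^C)$. A subdivision of $I$ is recursively regular if its maximal cells are the leaves of a regular tree. Its depth is the least height of such a tree.*

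The root has level $0$, so the regular subdivisions are those of depth at most one. Every node has rank $r$, and the cones of the leaves cover $N$.

In a polyhedron, the vertex $y_\sigma$ with active index set $\sigma$ satisfies $\langle a_i,y_\tau-y_\sigma\rangle\le0$ for each $i\in\sigma$ and each other vertex $y_\tau$. The next lemma shows what remains of regularity when these inequalities hold up to a small relative error.

**LEMMA 3.1** *There is a constant $H>0$, depending only on $A$, with the following property. Let $\Delta$ be a subdivision of $I$ and let $0\le\epsilon<1/H$. Suppose that distinct points $y_\sigma\in L$ are assigned to the maximal cells $\sigma$, with*
$$\langle a_i,y_\tau-y_\sigma\rangle\le\epsilon\|y_\tau-y_\sigma\|\quad\text{for all }\sigma,\tau\text{ and all }i\in\sigma.\tag{5}$$
*Then $\Delta$ is recursively regular. If its depth is $d\ge2$, then two of the points are within distance $(H\epsilon)^{d-1}\delta$, where $\delta$ is the diameter of $\{y_\sigma\}$.*

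PROOF. If there is only one maximal cell $\sigma$, then $\Delta=\Delta_I(w)$ with $w=0$ on $\sigma$ and $w=1$ elsewhere. Otherwise we grow a tree from $I$.

Suppose that we have reached a node $C$ such that the cells of $\Delta$ contained in $C$ form a subdivision of $C$ with at least two maximal cells. Let $\mathcal M$ be the family of these maximal cells, and let $\delta_C>0$ be the diameter of $\{y_\sigma,\ \sigma\in\mathcal M\}$. The points $y_\sigma$ violate the homogeneous linear system
$$\langle a_i,z_\tau-z_\sigma\rangle\le0\qquad(\sigma,\tau\in\mathcal M,\ i\in\sigma)$$
by at most $\epsilon\delta_C$. By Hoffman's error bound [7], the system has a solution with $z_\sigma\in L$ and $\|z_\sigma-y_\sigma\|\le H\epsilon\delta_C/2$. One constant $H$ serves for the finitely many possible families $\mathcal M$.

For $i\in C$ put $w_i=\max_{\tau\in\mathcal M}\langle a_i,z_\tau\rangle$ if $i$ belongs to some member of $\mathcal M$, and let $w_i$ exceed this maximum otherwise. Then $z_\sigma\in P_C(w)$, and its active index set $D_\sigma$ contains $\sigma$. By Lemma 2.1 the sets $D_\sigma$ are the maximal cells of $\Delta_C(w)$. We make them the children of $C$.

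Let $D$ be a child. If $\sigma\in\mathcal M$ is contained in $D$, then $\operatorname{ri}\operatorname{pos}\sigma$ lies in both $\operatorname{ri}\operatorname{pos}D$ and $\operatorname{ri}\operatorname{pos}D_\sigma$, so $D_\sigma=D$. All such $\sigma$ have the same $z_\sigma$, because $D$ has rank $r$. The diameter $\delta_D$ of their points $y_\sigma$ therefore satisfies
$$\delta_D\le H\epsilon\,\delta_C<\delta_C.\tag{6}$$
In particular they form a proper subfamily of $\mathcal M$. The cones of the other members of $\mathcal M$ lie in the cones of other children, and so miss $\operatorname{ri}\operatorname{pos}D$. Hence the cones of the cells $\sigma\subset D$ cover $\operatorname{pos}D$, and the cells of $\Delta$ contained in $D$ form a subdivision of $D$.

If $D$ contains at least two members of $\mathcal M$, we repeat the construction at $D$. If it contains only one, say $\sigma$, we make $D$ a leaf, and we must check that $D=\sigma$. Each $i\in D$ belongs to some $\tau\in\mathcal M$. The face $F$ of $\tau$ with $a_i\in\operatorname{ri}\operatorname{pos}F$ contains $i$. Since $a_i\in\operatorname{pos}D=\operatorname{pos}\sigma$, the cell $F$ is also a face of $\sigma$. Thus $i\in\sigma$.

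The process terminates and gives the required tree. If the depth is $d\ge2$, then this tree has a non-leaf node at level $d-1$, and (6) gives the estimate. □

**THEOREM 3.1** *Assume the CRCQ.*

(a) *For each $u\in U'$ sufficiently near $0$, the subdivision $\Delta(u)$ is recursively regular.*

(b) *Suppose in addition that $g$ is $C^2$ and $r=n$. There is a constant $M'$ such that, if $u\in U'$ is sufficiently near $0$ and $\Delta(u)$ has depth $d\ge2$, then two distinct maximal cells are the active index sets of points of $S(u)\cap X$ at distance at most $(M'\|u\|)^d$.*

PROOF. For each maximal cell $\sigma$ take a point $x_\sigma$ from Theorem 2.1(b). Fix $B\subset I$ indexing a basis of $L$, and define $y_\sigma\in L$ by $\langle a_i,y_\sigma\rangle=g_i(x_\sigma,u)$ for $i\in B$. Lemma 2.2 with $K=B$ and the mean value theorem give
$$\big|g_i(x_\tau,u)-g_i(x_\sigma,u)-\langle a_i,y_\tau-y_\sigma\rangle\big|\le\epsilon(u)\|y_\tau-y_\sigma\|\quad\text{for all }i\in I,\tag{7}$$
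where $\epsilon(u)\to0$ as $u\to0$. If $y_\sigma=y_\tau$, then (7) gives $\sigma=\tau$. For $i\in\sigma$ we have $g_i(x_\tau,u)\le0=g_i(x_\sigma,u)$, so (5) holds. Lemma 3.1 proves (a).

Under the hypotheses of (b), take $y_\sigma=x_\sigma$ instead. These points have norm $O(\|u\|)$, so (7) holds with $\epsilon(u)=O(\|u\|)$. The estimate follows from Lemma 3.1. □

For the converse, call an index $i$ *free* if $a_i$ does not lie in the span of $r-1$ or fewer of the other vectors. The vectors are in general position exactly when all indices are free. Call a regular tree *admissible* if, at each non-leaf node $C$ other than the root, $w^C_i=0$ for every $i\in C$ that is not free.

**THEOREM 3.2** *Let $a_1,\dots,a_m\in\mathbb R^n$ be given, not all zero.*

(a) *The leaves of an admissible tree are the maximal cells of a subdivision $\Delta$. There are polynomials $g_i(x,t)$, with $t\in\mathbb R$ and $g_i(x,0)=\langle a_i,x\rangle$, that satisfy the CRCQ and have $\Delta(t)=\Delta$ for all small $t>0$.*

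(b) *There is a single $C^\infty$ map $G$, with $G(0)=0$ and $\nabla G_i(0)=a_i$, such that the system $G(x)\le u$ satisfies the CRCQ and every subdivision from part (a) occurs for it.*

(c) *If the $a_i$ satisfy the MFCQ, then systems with the same gradients and subdivisions, polynomial in (a) and of the form $G(x)\le u$ in (b), can be chosen to satisfy the CRCQ and to be strongly convex in $x$ near the origin.*

PROOF. Proof of part (a). For each child $D$ of a node $C$, let $z_D\in L$ be the point of $P_C(w^C)$ with active index set $D$. Choose $e\in L$ such that $\langle e,z_D\rangle\ne\langle e,z_{D'}\rangle$ for distinct children $D,D'$ of any node. Let $\ell$ be the number of leaves, let $\beta=\ell^2+1$, and put $s_C=t^{\beta^j}$ for a node $C$ at level $j$. For a leaf $\sigma$ reached by the path $I=C_0,\dots,C_k=\sigma$, define
$$x_\sigma(t)=\sum_{j<k}s_{C_j}z_{C_{j+1}},\qquad\xi_\sigma(t)=\langle e,x_\sigma(t)\rangle .$$
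If the paths to $\sigma$ and $\tau$ separate at a node of level $j$, then $\xi_\sigma-\xi_\tau$ vanishes to order exactly $\beta^j$ at $t=0$.

For each non-leaf node $C$ we construct a function $\chi_C(\xi,t)$ that, for small $t>0$, equals $1$ at $\xi=\xi_\sigma(t)$ for the leaves $\sigma$ below $C$ and equals $0$ at $\xi=\xi_\tau(t)$ for the other leaves $\tau$. If there are no other leaves, as at the root, take $\chi_C=1$. Otherwise let
$$P=\prod_\sigma(\xi-\xi_\sigma),\qquad Q=\prod_\tau(\xi-\xi_\tau),\qquad R=\prod_{\sigma,\tau}(\xi_\sigma-\xi_\tau).$$
Since $R$ is the resultant of $P$ and $Q$, we have $R=VP+WQ$ for some polynomials $V,W$ in $(\xi,t)$. Take $\chi_C=WQ/R$.

If $C$ has level $j$, then $R$ vanishes at $t=0$ to order at most $\ell^2\beta^{j-1}<\beta^j$. Hence there is a polynomial $q(t)$ with $q(0)=1$ such that every $q\,s_C\chi_C$ is a polynomial divisible by $t$. Set $w^C_i=0$ for $i\notin C$, and define
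$$g_i(x,t)=q(t)\Big[\langle a_i,x\rangle-\sum_Cw^C_i\,s_C\,\chi_C(\langle e,x\rangle,t)\Big],\tag{8}$$
where the sum is over the non-leaf nodes. These are polynomials, and $g_i(x,0)=\langle a_i,x\rangle$.

We check the CRCQ. Let $I_f$ be the set of free indices. All the gradients in (8) lie in $L$, and for $i\notin I_f$ the gradient is $q(t)a_i$. So the gradients indexed by $K$ have rank at most
$$\min\{r,\ \operatorname{rank}(K\setminus I_f)+|K\cap I_f|\}.\tag{9}$$
By freeness, (9) equals $\operatorname{rank}K$. Since rank is lower semicontinuous, the CRCQ holds.

For small $t>0$ we have
$$g_i(x_\sigma(t),t)=q(t)\sum_{j<k}s_{C_j}\big(\langle a_i,z_{C_{j+1}}\rangle-w_i^{C_j}\big).$$
If $i\in\sigma$, every term vanishes. Otherwise $i\in C_j\setminus C_{j+1}$ for some $j$. Then the earlier terms vanish, the $j$th term is negative, and the later terms have higher order in $t$. Thus $x_\sigma(t)$ is feasible with active index set $\sigma$, and it tends to $0$ with $t$. By Theorem 2.1 and Lemma 2.1, the leaves are exactly the maximal cells of the subdivision $\Delta(t)$.

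Proof of part (b). We may assume $r=n$, by working in $L$ and extending all functions to be constant along $L^\perp$. List the finitely many subdivisions from (a) in a sequence $\Delta_1,\Delta_2,\dots$ in which each appears infinitely often. After division by $q$, the system (8) for $\Delta_k$ has the form $Ax-tb^k+h^k(x,t)$, where $b^k$ is the vector used at the root. Here $h^k(\cdot,0)=0$, and $h_i^k=0$ for $i\notin I_f$.

Choose disjoint closed balls that miss the origin and converge to it. Let $p_k$ be the center of the $k$th ball, and let $\psi_k$ be a $C^\infty$ function supported in that ball and equal to $1$ near $p_k$. Define
$$G(x)=Ax+\sum_k\psi_k(x)\,h^k(x-p_k,t_k),\qquad u_k=Ap_k+t_kb^k .$$
Take $t_k>0$ so small that the $k$th summand has $C^k$ norm at most $2^{-k}$, that $\|t_kb^k\|\le2^{-k}$, that the points $x_\sigma(t_k)$ have the active index sets found in (a), and that $\psi_k=1$ at the points $p_k+x_\sigma(t_k)$.

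Then $G$ is $C^\infty$, and $G(x)-Ax$ vanishes with all its derivatives at $0$. The bound (9) again gives the CRCQ. We have $u_k\to0$, and $p_k+x_\sigma(t_k)$ satisfies $G(x)\le u_k$ with active index set $\sigma$. Hence $\Delta(u_k)=\Delta_k$ for large $k$.

Proof of part (c). Choose $v$ with $\langle a_i,v\rangle>0$ for all $i$, and compose the constraints with the local diffeomorphism $x\mapsto x+\|x\|^2v$. This preserves the CRCQ, the gradients at the origin and the subdivisions. The Hessian in $x$ of the $i$th constraint at the origin becomes $2\langle a_i,v\rangle$ times the identity. □

In general position every regular tree is admissible. Theorems 3.1 and 3.2 then combine to give the following characterization.

**COROLLARY 3.1** *Let $a_1,\dots,a_m$ be in general position. A family of subsets of $I$ occurs for some system (1) satisfying the CRCQ with these gradients if and only if it is a recursively regular subdivision of $I$. The same holds if one allows only polynomial systems with one parameter, or only right-hand-side perturbations of $C^\infty$ systems.*

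We close the section with two examples. The first obtains the standard nonregular triangulation (see [2]) from convex quadratic constraints. The second shows that general position cannot be omitted from Corollary 3.1. In both, the index $j\in\{1,2,3\}$ is read modulo $3$.

**EXAMPLE 3.1** In $\mathbb R^3$ consider the six constraints
$$g_j=x_j\le0,\qquad g_{j'}=x_j+(x_1+x_2+x_3)+x_{j-1}^2+t\le0 .$$
Their gradients are in general position with $r=n$, so the CRCQ holds. For small $t>0$ the maximal cells are $\{1',2',3'\}$ and
$$\{j,\,j+1,\,j'\},\qquad\{j+1,\,j',\,(j+1)'\},\qquad j=1,2,3.\tag{10}$$
The first cell is attained on the line $x_1=x_2=x_3$. For $j=1$ the cells (10) are attained at points $(0,0,-t+O(t^2))$ and $(-t^2+O(t^3),0,-t+O(t^2))$.

If this subdivision were $\Delta_I(w)$, then the point with active index set $\{j,j+1,j'\}$ would give $w_{j'}-w_j<w_{(j+1)'}-w_{j+1}$. These three inequalities are inconsistent, so the subdivision is not regular. The least distance between two vertices has order $t^2$, so the exponent in Theorem 3.1(b) is sharp for $d=2$.

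**EXAMPLE 3.2** Add the vector $a_0=(1,1,1)$ to the gradients of Example 3.1, so that $a_{j'}=a_j+a_0$. Let $\Delta$ have the maximal cells (10) and $\{0,j',(j+1)'\}$, $j=1,2,3$. It is recursively regular: take $w_j=0$, $w_{j'}=-8$ and $w_0=-7$ at the root, and then split the three quadrilateral cells.

Suppose that $\Delta$ occurs under the CRCQ, and let $x^j$ have active index set $\{j,j+1,j'\}$. From $x^j$ to $x^{j+1}$ the function $g_{j+1}$ is unchanged and $g_{(j+1)'}$ strictly increases. By Lemma 2.3(a), $g_0$ strictly increases as well. This cannot hold for all three values of $j$.

## 4. Comparison with polyhedral sets

A nonregular subdivision may still be the family of active index sets of a polyhedron with different normals. In this section we determine the dimensions in which that must happen.

Call a family of subsets of $I$ *linearizable* if it is contained in the family of active index sets of some system of $m$ linear inequalities in $\mathbb R^n$. For $\Delta(u)$ this means that there are affine functions $l_i$ and a map $\Phi:S(u)\cap X\to\mathbb R^n$, not necessarily continuous, such that $\operatorname{sgn}g_i(x,u)=\operatorname{sgn}l_i(\Phi(x))$ for all $i$ and $x$.

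Call $\Delta(u)$ *polyhedral* if, ordered by reverse inclusion, it is isomorphic to the poset of nonempty faces of a convex polyhedron.

**LEMMA 4.1** *In the setting of Theorem 2.1, if $\Delta(u)$ is polyhedral, then it is linearizable.*

PROOF. We may assume that the polyhedron $P$ contains no line. By Theorem 2.1(a), the rank increases strictly along a chain of cells. So $\dim P\le n$, and we may take $P\subset\mathbb R^n$.

If no cell contains $i$, let $l_i=-1$. Otherwise there is a smallest cell containing $i$. Choose an affine function $l_i\le0$ on $P$ whose zeros in $P$ form the corresponding face. On the relative interior of the face corresponding to a cell $K$, the active index set is then $K$. □

To find families that are not linearizable, we refine many cells independently and compare the number of results with the number of polyhedra. This method is familiar from the construction of nonpolytopal spheres [10, 14].

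**LEMMA 4.2** *Let $r=n$. Suppose that a regular subdivision $\Delta_I(b)$ has $T$ distinct cells of the form $C=B\cup\{j\}$, where $B$ indexes a basis and $j\notin B$ is free. Then admissible trees give $2^T$ distinct subdivisions, of which at most $2^{O(m\log m)}$ are linearizable. The implied constant depends only on $n$.*

PROOF. Let $E$ be a set of these cells. Use $b$ at the root, and split each of the $T$ cells that is not in $E$ by taking $w^C_j=1$ and $w^C=0$ on $B$. This tree is admissible. Its subdivision $\Delta_E$ has $C$ as a maximal cell if $C\in E$, and has $B$ as a maximal cell otherwise. So the $\Delta_E$ are distinct.

Suppose that $\Delta_E$ is contained in the family $\mathcal L$ of active index sets of a linear system in $\mathbb R^n$. If $C\notin E$, then all subsets of $B$ belong to $\mathcal L$. It follows that $C\notin\mathcal L$, since a polyhedron in $\mathbb R^n$ has no chain of $n+2$ nonempty faces. Thus $\mathcal L$ determines $E$.

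We count the families $\mathcal L$ as in Goodman and Pollack [5] and Alon [1]. Each is determined by the signs of the minors of the $m\times(n+1)$ matrix of coefficients. By Warren's theorem [18], $s$ real polynomials of degree at most $d$ in $k$ variables have at most $(O(sd))^k$ sign vectors. Here $s=O(m^{n+1})$, $d=n+1$ and $k=m(n+1)$, which gives the bound. □

In four variables the hypothesis of Lemma 4.2 requires some work. Nevo, Santos and Wilson [14, Theorem 1.3] constructed 4-polytopes with $m$ vertices and $\Omega(m^{3/2})$ bipyramidal facets. The construction below follows their block pattern in dual form. It has an extra parameter for each block, which we use to obtain free indices.

**LEMMA 4.3** *For each $k\ge2$ there is a system of $m=\Theta(k^2)$ linear inequalities in $\mathbb R^4$, with normals satisfying the MFCQ, that meets the hypothesis of Lemma 4.2 with $T=k^2(k-1)$.*

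PROOF. We first choose affine coordinate systems $(\xi_p,\eta_p)$ on $\mathbb R^2$, for $p=1,\dots,2k$. For $j=0,\dots,k$, let $v_{pj}$ be the point with $\xi_p=j/k$ and $\eta_p=(j/k)(1-j/k)$. We require the following.

(i) In lexicographic order, the points $v_{pj}$ have increasing abscissas, and the segments joining consecutive points have strictly increasing slopes.

(ii) Each $\xi_p$ increases strictly with the ordinate, and $\xi_p(v_{p'j})>1$ whenever $p'\ne p$.

(iii) The planes $W_{pq}=\operatorname{span}\{(\nabla\xi_p,\nabla\xi_q),(\nabla\eta_p,-\nabla\eta_q)\}\subset\mathbb R^4$, for $p\le k<q$, meet pairwise only in $0$.

Start with $\xi_p(y)=y_2-6py_1+9p^2$ and $\eta_p(y)=(y_1-3p-\xi_p(y))/\delta$. As $\delta\downarrow0$, the points $v_{p0},\dots,v_{pk}$ form a strictly convex chain tending to the chord of the parabola $y_2=y_1^2$ over $[3p,3p+1]$. On the other chords $\xi_p\ge4$. So (i) and (ii) hold for small $\delta$, and they survive small changes of the coordinate systems.

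The plane $W_{pq}$ is the graph of $M_q\operatorname{diag}(1,-1)M_p^{-1}$, where $M_p$ has columns $\nabla\xi_p$ and $\nabla\eta_p$. For two different pairs $(p,q)$, the determinant of the difference of these matrices is a nonzero rational function of $M_1,\dots,M_{2k}$. Hence a small change gives (iii).

Let $Q\subset\mathbb R^2$ be the region above all the lines through consecutive points $v_{pj}$. Our system in $(y,y')\in\mathbb R^4$ consists of the inequalities defining $Q\times Q$ and the $k^2$ cuts
$$\xi_p(y)+\xi_q(y')+\theta_{pq}\big(\eta_p(y)-\eta_q(y')\big)\ge1,\qquad p\le k<q.\tag{11}$$
Suppose that the $\theta_{pq}$ are small. By (ii), every outer normal has positive inner product with $(0,-1,0,-1)$, so the MFCQ holds. For $1\le j\le k-1$ the point $(v_{pj},v_{q,k-j})$ satisfies the cut $(p,q)$ with equality, and by (ii) it satisfies the other cuts strictly. Exactly four inequalities of $Q\times Q$ are active there, and their normals form a basis. This gives $k^2(k-1)$ cells of the required form, provided that the cuts are free.

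We choose the $\theta_{pq}$ one at a time, regarding the normals of $Q\times Q$ as already chosen. We maintain the following property.

(∗) For each pair $(p,q)$ not yet treated, the images of any three chosen normals span $\mathbb R^4/W_{pq}$.

This holds initially. Indeed, two of any three normals of $Q\times Q$ span $\mathbb R^2\times\{0\}$ or $\{0\}\times\mathbb R^2$, and both of these planes are complementary to $W_{pq}$.

Consider the next pair $(p,q)$. The normal of (11) lies in $W_{pq}$, and different values of $\theta_{pq}$ give nonparallel normals. By (∗), the span of three chosen normals cannot contain $W_{pq}$. So only finitely many values of $\theta_{pq}$ put the new normal in such a span.

For a later pair $(p',q')$, condition (iii) says that $W_{pq}$ maps isomorphically onto $\mathbb R^4/W_{p'q'}$. By (∗), the images of any two chosen normals span at least a line there. So only finitely many values of $\theta_{pq}$ destroy (∗). We choose a small $\theta_{pq}$ avoiding all these values.

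No minimal dependent set of at most four normals can now contain a cut, since its last cut would lie in the span of three earlier normals. Hence all the cuts are free. □

**THEOREM 4.1**

(a) *If $n\le3$ and the CRCQ holds, then $\Delta(u)$ is polyhedral and linearizable for every $u\in U'$.*

(b) *Let $n\ge4$. Put $\alpha=3/2$ if $n=4$, and $\alpha=\lfloor(n-1)/2\rfloor$ if $n\ge5$. There is a $c>0$ such that, for arbitrarily large $m$, some system $G(x)\le u$ of $m$ constraints in $\mathbb R^n$ has the following properties. The $G_i$ are $C^\infty$ and strongly convex near $0$. The CRCQ and the MFCQ hold. At least $2^{cm^\alpha}$ subdivisions occur that are neither linearizable nor polyhedral.*

PROOF. Proof of part (a). The cones of $\Delta(u)$ form a fan with support $N$. We work in $L$ and factor out their common lineality space, so that the cones are pointed and the space has dimension at most three.

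If $N$ is not the whole space, choose $v$ in its interior, and add the cones $F+\operatorname{pos}\{-v\}$ for all cones $F$ of the fan in the boundary of $N$. In either case we now have a complete pointed fan. By Steinitz's theorem [19, Lecture 4] in dimension three, and trivially in lower dimensions, it is combinatorially equivalent to the normal fan of a polytope.

If cones were added, apply a projective transformation that sends the facet corresponding to $\operatorname{pos}\{-v\}$ to infinity. This removes exactly the faces corresponding to the added cones. So $\Delta(u)$ is polyhedral, and Lemma 4.1 applies.

Proof of part (b). We have $\alpha>1$. By Theorem 3.2 and Lemmas 4.1 and 4.2, it suffices to meet the hypothesis of Lemma 4.2 with $T=\Omega(m^\alpha)$ and with normals satisfying the MFCQ. For $n=4$ this is Lemma 4.3.

For $n\ge5$ let $a_i=(1,i,\dots,i^{n-1})$. These vectors are in general position and satisfy the MFCQ. Consider the sets $C$ consisting of $\alpha+1$ disjoint pairs $\{j,j+1\}\subset\{2,\dots,m\}$, together with the index $1$ if $n$ is even. Each has $n+1$ elements. There are $\Omega(m^{\alpha+1})$ such sets and $O(m)$ possible values for the sum of their elements. So $\Omega(m^\alpha)$ of them have a common sum $s$.

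Put $b_i=i^{n+1}-si^n$. For each of these sets $C$, expanding the product gives an $x_C\in\mathbb R^n$ with
$$\prod_{j\in C}(i-j)=b_i-\langle a_i,x_C\rangle\quad\text{for all }i\in I .$$
The left side is nonnegative on $I$ and vanishes exactly on $C$. Thus $C$ is a cell of $\Delta_I(b)$ of the required form. □

By Theorem 3.2(a) and (c), each subdivision in Theorem 4.1(b) also equals $\Delta(t)$, for all small $t>0$, for a polynomial system that is convex in $x$ near the origin and satisfies the CRCQ and the MFCQ. So the failure of linearization does not depend on the cutoff functions used to construct $G$.
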